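# Markov Blanket Discovery in LWF Chain Graphs: The Exponential Cost of Interleaving

Claude

*Autonomous unpublished manuscript*

## Abstract

Javidian, Valtorta and Jamshidi (2020) proved that six Markov blanket discovery algorithms are sound for LWF chain graphs. This paper shows that for three of them soundness cannot be strengthened to a polynomial bound, even when all Markov blankets have bounded size. Let $n$ be the number of variables and $c$ the number of chain components that contain a complex. We prove that, under faithfulness, no grow-shrink search admits a variable more than $2^c$ times. Inter-IAMB and IAMB-FDR attain this bound on faithful Gaussian and binary distributions. Their worst-case number of admissions lies between $(n-6c)2^c$ and $(n-1)2^c$, and it reaches $2^{n/6}$ for a target whose blanket has two members. The MBC-CSP algorithm is exponential as well. Finally, at any fixed sample size, we construct data on which interleaved search takes exponentially many steps under *every* rule for selecting the next variable.

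## 1 INTRODUCTION

Graphical models make large distributions manageable by splitting them into local pieces. Chain graphs (CGs) under the LWF interpretation (Lauritzen and Wermuth, 1989; Frydenberg, 1990) do this with both directed and undirected edges, and they include Bayesian and Markov networks. The local piece attached to a variable $T$ is its *Markov blanket* $\mathbf{Mb}(T)$, which shields $T$ from all other variables.

Javidian et al. (2020) characterized Markov blankets in LWF CGs. They proved that Grow-Shrink (GS), IAMB, Fast-IAMB, Inter-IAMB, IAMB-FDR and their own MBC-CSP recover these blankets in the large sample limit. Any of the six can serve as the first phase of their structure learning algorithm, MbLWF. With GS and blankets of bounded size, MbLWF uses $O(n^2)$ conditional independence (CI) tests. The other five choices are evaluated by simulation.

We ask whether the polynomial bound extends to them. Inter-IAMB and IAMB-FDR keep their conditioning sets small by deleting a variable as soon as it becomes redundant. However, conditioning on a node in a complex can make a deleted variable relevant again. We determine how often this can happen. Our contributions are as follows:

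(1) We prove that every grow-shrink search admits each variable at most $2^c$ times, where $c$ counts the chain components that contain a complex (Section 4).

(2) We prove that Inter-IAMB and IAMB-FDR attain this bound with blankets of size at most 13. For $c=o(n)$, their worst case is $(1-o(1))\,n2^c$ admissions. Choosing the most strongly associated variable is therefore asymptotically as slow as any rule can be (Section 5).

(3) We prove that MBC-CSP needs exponentially many tests with blankets of size at most 4 (Section 5.1).

(4) We prove that at a fixed sample size no selection rule makes interleaved search polynomial, even for Markov networks of bounded degree (Section 6).

## 2 RELATED WORK

**Markov Blanket Discovery.** GS is due to Margaritis and Thrun (1999), IAMB and Inter-IAMB to Tsamardinos et al. (2003), Fast-IAMB to Yaramakala and Margaritis (2005), and IAMB-FDR to Peña (2008). Yu et al. (2020) describe interleaving as one of the two general strategies in the area. The usual count of $O(nk)$ tests for $k$ selected variables (Borboudakis and Tsamardinos, 2019) concerns searches that never readmit a variable. For Gaussian data, Inter-IAMB is essentially the stepwise regression of Efroymson (1960), whose termination was proved by Miller (1996). We know of no published superpolynomial lower bound for these interleaved algorithms, and of no bound on their readmissions in terms of the graph.

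**Lower Bounds for Structure Learning.** Learning a DAG can require a number of tests exponential in the in-degree (Mokhtarian et al., 2021) or in the size of the largest undirected clique of the essential graph (Franquesa Monés et al., 2026). Korhonen et al. (2024) prove an $n^{\Omega(\kappa)}$ bound for Markov networks with maximum pairwise connectivity $\kappa$ when conditioning sets are small. These bounds cover wider classes of algorithms than ours, but they are all polynomial when blankets are bounded.

**Long Runs of Local Search.** Forcing an algorithm through a smaller instance repeatedly is the method of Klee and Minty (1972). Mairal and Yu (2012) used it for the Lasso path. Lower bounds valid for every pivoting rule are known in combinatorial local search (Schäffer and Yannakakis, 1991). We also use additive secret sharing, which appears in regression as the suppressor effect.

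## 3 DEFINITIONS AND CONCEPTS

We write $W+x$ for $W\cup\{x\}$ and $W-x$ for $W\setminus\{x\}$.

An *LWF CG* is a graph $G$ with directed and undirected edges and no partially directed cycle. Its node set is $V$, and $n=|V|$. Its *chain components* are the connected components of its undirected part. A *parent* of a component is a node with an arrow into it.

A *route* is a sequence of nodes, possibly with repetitions, in which consecutive nodes are adjacent. It is *descending* if every step has the form $u-w$ or $u\to w$. The set $An(Q)$ consists of the nodes with a descending route to $Q$, and $De(Q)$ of those with a descending route from $Q$. Both contain $Q$ and are unions of components. A set $A$ is *ancestral* if $An(A)=A$.

A *complex* is an induced subgraph $u\to v_1-\cdots-v_r\gets w$. We call a component a *complex component* if it contains the nodes $v_1,\dots,v_r$ of a complex. This holds exactly when it has two nonadjacent parents, as a shortest path in the component between their children shows. We write $c$ for the number of complex components.

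The *moral graph* $G^m$ joins two nodes if they are adjacent in $G$ or are parents of a common component. We write $x\perp y\mid Z$ if $Z$ separates $x$ from $y$ in $(G_{An(Z+x+y)})^m$. A distribution is *faithful* to $G$ if its conditional independencies are exactly the separations of $G$. The blanket $\mathbf{Mb}(T)$ is the neighborhood of $T$ in $G^m$. It consists of the nodes adjacent to $T$ and the *complex-spouses* of $T$. We write $b$ for the size of the largest blanket.

We use three published facts.

**(F1)** Separation in a CG satisfies the graphoid axioms (Studený and Bouckaert, 1998).

**(F2)** CGs with the same skeleton and the same complexes have the same separations (Frydenberg, 1990).

**(F3)** Among the regular Gaussian distributions that factorize according to a CG, the unfaithful ones have Lebesgue measure zero in the natural parameter space (Peña, 2011). The same holds for strictly positive binary distributions (Peña, 2009). In particular, faithful distributions are dense in both families.

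Fix a target $T$. A *grow-shrink sequence* for $G$ is a sequence $W_0,\dots,W_\ell$ of subsets of $V-T$ in which every step is one of the following:

(a) an *admission*: $W_i=W_{i-1}+x$, where $x\notin W_{i-1}$ and $T\not\perp x\mid W_{i-1}$;

(b) a *deletion*: $W_i=W_{i-1}-y$, where $y\in W_{i-1}$ and $T\perp y\mid W_i$.

An *interleaved search* gives deletions precedence.

> **Algorithm 1: Interleaved search for Mb(T)**
>
> Start with $W=\varnothing$ and repeat:
> 1. If some $y\in W$ tests independent of $T$ given $W-y$, delete one such $y$.
> 2. Otherwise, if some $x\notin W+T$ tests dependent on $T$ given $W$, admit one such $x$.
> 3. Otherwise, return $W$.

A *selection rule* makes the choices. Inter-IAMB admits the variable with the largest conditional mutual information $I(T;x\mid W)$. For Gaussians, this is the variable with the largest absolute partial correlation. IAMB-FDR adjusts the test thresholds, so it performs the same search when all test decisions are correct. Sections 4 and 5 concern the large sample limit of a faithful distribution, where decisions are correct and associations are exact.

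In that limit the order of deletions is immaterial (cf. Pearl, 1988). Put
$$B(W)=\{y\in W: T\not\perp y\mid W-y\}.$$
Suppose that $y\in W$ and $T\perp y\mid W-y$, and let $z\in W-y$. By (F1), each of $T\perp z\mid W-z$ and $T\perp z\mid W-y-z$ is equivalent to $T\perp\{y,z\}\mid W-y-z$. Hence $B(W-y)=B(W)$, and shrinking from $W$ always ends at $B(W)$.

## 4 AN UPPER BOUND FOR GROW-SHRINK SEARCH IN LWF CHAIN GRAPHS

We first bound the work of all selection rules at once. The proof is a deletion-contraction argument on a suitably chosen complex component.

**Theorem 1.** *Let $G$ be an LWF CG with $c$ complex components. In every grow-shrink sequence for $G$, from any initial set, each variable is admitted at most $2^c$ times.*

**Proof.** A *trek* is a route $T=v_0,\dots,v_r$ such that, for some $s$, both $v_s,\dots,v_0$ and $v_s,\dots,v_r$ are descending. An initial segment of a trek is a trek, and so is a trek followed by a descending route. Let $U(W)$ be the set of endpoints of treks that contain no node of $W$.

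**(1)** *If $y\in U(W)-T$, then $T\not\perp y\mid W$.*

A trek to $y$ lies in $An(\{T,y\})$, so it is a route in the relevant moral graph.

**(2)** *Along a grow-shrink sequence, $U(W_i)\subseteq U(W_{i-1})$.*

This is clear for an admission. If $y$ is deleted, then $y\notin U(W_i)$ by (1). Hence every trek that avoids $W_i$ also avoids $y$.

**(3)** *If $T\not\perp x\mid W$ and $x\notin U(W)$, then $U(W)$ contains a parent of a complex component.*

Take a shortest path $T=v_0,\dots,v_r=x$ avoiding $W$ in $(G_{An(W+T+x)})^m$. It has no chords. Let $v_0,\dots,v_j$ be its longest initial segment that is a trek of $G$. Then $j<r$.

If $v_j$ and $v_{j+1}$ are nonadjacent in $G$, they are parents of a complex component, and $v_j\in U(W)$.

Otherwise, maximality implies that $v_j\gets v_{j+1}$ and that the segment contains a forward arrow. Let $v_i\to v_{i+1}$ be its last forward arrow. A trek has no backward arrow after a forward one, so $G$ contains
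$$v_i\to v_{i+1}-\cdots-v_j\gets v_{j+1}.$$
The two ends are nonadjacent because the path has no chords. Thus $v_i\in U(W)$ is the required parent.

**(4)** *Let $K$ be a complex component, and say that a set opens $K$ if it meets $De(K)$. There are CGs $G^-$ and $G^+$, each with at most $c-1$ complex components, with the following property. A statement $x\perp y\mid Z$ has the same truth value in $G$ as in $G^+$ if $Z+x+y$ opens $K$, and the same as in $G^-$ otherwise.*

Let $G^-$ be the subgraph induced by the ancestral set $V\setminus De(K)$. Its components keep their parents, it omits $K$, and it preserves all separations among its nodes.

Let $A=An(K)$. Obtain $G^+$ by replacing $G_A$ with the undirected graph $(G_A)^m$. This is a CG, because all edges between $A$ and $V\setminus A$ point out of $A$. Its components inside $A$ have no parents. The other components keep their parents, and no adjacency is lost. So $G^+$ has at most $c-1$ complex components.

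If $Q$ opens $K$, then $An_G(Q)\supseteq A$, so $An_G(Q)$ is ancestral in $G^+$. Descending routes of $G$ remain descending in $G^+$. Hence $An_{G^+}(Q)=An_G(Q)$. The two moral graphs on this set coincide, since the edges added to $G^+$ are exactly those obtained by joining the parents of components in $A$.

**(5)** *Induction on $c$.*

Suppose that $x$ is admitted at least twice. Cut the sequence so that its final step, step $\ell$, is the last admission of $x$. Since $x$ belongs to an earlier $W_i$, (2) gives $x\notin U(W_{\ell-1})$. By (3), some complex component $K$ has a parent $a\in U(W_{\ell-1})$. This is impossible for $c=0$, which settles the base case. By (2), $a\in U(W_i)$ for all $i<\ell$.

We claim that if $W_{i-1}+T$ opens $K$, then so does $W_i+T$. If not, step $i$ deletes a node $y\in De(K)$, so $i<\ell$, and $W_i+T$ is disjoint from $De(K)$. Take a trek to $a$ that avoids $W_i$ and extend it by a descending route through $K$ to $y$. The added nodes lie in $De(K)$, so $y\in U(W_i)$. By (1), $y$ could not have been deleted. This proves the claim.

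The test at step $i$ involves the set $(W_{i-1}\cup W_i)+T$. The steps therefore split into an initial part whose tests do not open $K$ and a final part whose tests do. Either part may be empty. By (4), they are grow-shrink sequences for $G^-$ and $G^+$, respectively. Each admits $x$ at most $2^{c-1}$ times. ∎

## 5 MATCHING LOWER BOUNDS UNDER FAITHFULNESS

Theorem 1 allows the worst possible choices. We now show that the greedy choices of Inter-IAMB are essentially as slow.

**Theorem 2.** *Let $c\ge1$ and $n\ge 6c+3$. There are an LWF CG with $n$ nodes, $c$ complex components, $b\le13$ and $|\mathbf{Mb}(T)|=2$, and a distribution faithful to it, on which Inter-IAMB makes at least $(n-6c)2^c$ admissions and admits some variable $2^c$ times. The distribution can be taken regular Gaussian or strictly positive binary. The CG is Markov equivalent to a DAG.*

We first build a long run for a *priority rule*, which admits the first dependent variable in a fixed list. We then show that Inter-IAMB can be made to imitate any priority rule.

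For $m\ge1$, let $H_{c,m}$ consist of the undirected path
$$T-t_c-a_c-t_{c-1}-\cdots-t_1-a_1-t_0-p_{m-1}-\cdots-p_1,\qquad p_m:=t_0,$$
and nodes $z_1,\dots,z_c$ with $t_k\to z_k\gets t_{k-1}$. Its complex components are the sets $\{z_k\}$, and its blankets have size at most 6. Use the list
$$p_1,\dots,p_m,\ \ a_1,z_1,t_1,\ \ \dots,\ \ a_c,z_c,t_c .$$

**Lemma 3.** *On $H_{c,m}$, interleaved search with this priority rule makes $(m+3)2^c-3$ admissions, and admits $p_1$ exactly $2^c$ times.*

**Proof.** The moral graph for a test consists of the whole path, together with the triangle $t_kz_kt_{k-1}$ for each $z_k$ involved in the test. Let $V_k$ be the part of the list up to and including $t_k$. Let $O$ be a union of pairs $\{a_j,z_j\}$ with $j>k$.

Suppose that $O\subseteq W\subseteq O\cup V_k$. In the moral graph of any test made at $W$, there is a path from $T$ to each $t_j$, $j\ge k$, with no interior node in $W$. It passes from $t_i$ to $t_{i-1}$ through $a_i$ if $a_i\notin O$, and along the edge $t_it_{i-1}$ otherwise. Consequently no member of $O$ can be deleted, and $t_k$ is dependent on $T$. Moreover, every path from $T$ to $V_k$ passes through $t_k$.

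We show by induction on $k$ that the search goes from $O$ to $O+t_k$ with $g_k=(m+3)2^k-3$ admissions, of which $2^k$ admit $p_1$.

For $k=0$, it admits $p_1,\dots,p_m$ in turn. Each one separates the earlier ones from $T$, so its predecessor is deleted.

For $k\ge1$, the search proceeds as follows.

1. By induction, it goes from $O$ to $O+t_{k-1}$.
2. The rest of $V_{k-1}$ is now separated from $T$. It admits $a_k$ and deletes $t_{k-1}$.
3. At $O+a_k$, all of $V_{k-1}$ is separated from $T$. It admits $z_k$.
4. By induction applied to $O'=O+a_k+z_k$, it goes to $O'+t_{k-1}$.
5. It admits $t_k$ and deletes $a_k$, $z_k$ and $t_{k-1}$.

Thus $g_k=2g_{k-1}+3$, and the count for $p_1$ doubles. For $k=c$ and $O=\varnothing$, the search stops at $\{t_c\}$. ∎

**Example 1.** For $c=m=1$, the candidate sets after each shrinking phase are
$$\varnothing,\quad \{t_0\},\quad \{a_1\},\quad \{a_1,z_1\},\quad \{a_1,z_1,t_0\},\quad \{t_1\}.$$

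On $H_{c,m}$ itself, Inter-IAMB would choose $t_c$ at once. We prevent this by splitting each variable into two shares that are nearly useless on their own.

The *double* $\tilde G$ of a CG $G$ keeps $T$ and replaces every other node $v$ by two copies $v'-v''$. Copies of distinct nodes are joined in the same way as their originals. We write $\tilde W$ for the set of all copies of the nodes in $W$.

**Lemma 4.** *Let $G$ be any LWF CG with a target and a priority rule. There are a regular Gaussian and a strictly positive binary distribution, both faithful to $\tilde G$, on which Inter-IAMB reproduces the admissions of the priority search on $G$, with each admission of $x$ replaced by admissions of $x'$ and then $x''$.*

**Proof.** Write $(S,x)$ for a step at which the priority search admits $x$ to $S$. There are finitely many such steps, by Theorem 1. At each of them $B(S)=S$, and the next shrunken set is $B(S+x)$.

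**(1)** *Deletions.*

Chain components, ancestral sets and moral graphs of $\tilde G$ are the doubles of those of $G$. For a set $Z$ of copies, let $Z_1$ be the set of nodes with at least one copy in $Z$, and $Z_2$ the set of nodes with both copies in $Z$. Projecting and lifting paths shows that, for a copy $\tilde y\notin Z$ of $y$,
$$T\not\perp\tilde y\mid Z\text{ in }\tilde G\iff (G_{An(Z_1+T+y)})^m\text{ has a path from $T$ to $y$ avoiding }Z_2 .$$

Taking $Z=\tilde W-\tilde y$ shows that $\tilde W$ shrinks to the double of $B(W)$. The moral graph only grows with $Z_1$, so no member of $\tilde S+x'$ can be deleted at a step $(S,x)$. Finally, if the priority search stops at $S$, then nothing can be admitted to $\tilde S$.

**(2)** *A distribution with the right choices.*

Start with a Gaussian or binary distribution faithful to $G$. Add masks $M_v$, independent of each other and of the original variables, and put
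$$v'=v+M_v,\qquad v''=M_v .$$
In the Gaussian case, $M_v$ is centered normal with variance $1/\varepsilon_v$. In the binary case, addition is modulo 2 and $\Pr(M_v=1)=\frac12-\varepsilon_v$, where $0<\varepsilon_v<\frac12$.

The joint density is the original density evaluated at the values $v'-v''$, times the densities of the masks. It therefore factorizes according to $\tilde G$, and it is regular Gaussian or strictly positive.

Let $\delta_v=I(v;v')$, which tends to 0 with $\varepsilon_v$. If $Z$ contains neither copy of $v$, then independence of the masks and data processing give
$$I(T;v''\mid Z)=0,\qquad I(T;v'\mid Z)\le I(T,Z;v')\le\delta_v. \tag{1}$$

At a step $(S,x)$, the quantity $I(T;x'\mid\tilde S)=I(T;x'\mid S)$ depends on no mask parameter except $\varepsilon_x$. It is positive. In the Gaussian case this is because $\mathrm{Cov}(T,x'\mid S)=\mathrm{Cov}(T,x\mid S)\ne0$. In the binary case it is because
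$$\Pr(x'=1\mid T,S)=\tfrac12-\varepsilon_x+2\varepsilon_x\Pr(x=1\mid T,S).$$

Let $\mu>0$ be a lower bound for $I(T;x\mid S)$ over all steps. Choose the $\varepsilon_v$ in the order of the priority list, so small that

- $\delta_v<\mu/2$, and
- $\delta_v<I(T;x'\mid S)$ for every step $(S,x)$ in which $x$ precedes $v$ in the list.

Now consider a step $(S,x)$ and a node $v\notin S+x+T$. If $v$ precedes $x$, then $T\perp v\mid S$, so $I(T;v'\mid\tilde S)=0$. If $v$ follows $x$, then $I(T;v'\mid\tilde S)<I(T;x'\mid\tilde S)$ by (1). All second copies outside $\tilde S$ have association zero. So $x'$ is the unique best candidate at $\tilde S$.

Next, the chain rule and (1) give
$$I(T;x''\mid\tilde S+x')=I(T;x\mid S)-I(T;x'\mid S)>\mu/2 .$$
By (1), every other candidate has association below $\mu/2$. So $x''$ is the unique best candidate at $\tilde S+x'$.

**(3)** *Faithfulness.*

Part (2) establishes finitely many strict inequalities between continuous functions of the distribution. By (F3), they also hold for a nearby distribution faithful to $\tilde G$. For that distribution, part (1) determines the deletions and part (2) determines the admissions. ∎

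**Proof of Theorem 2.** Let $m=\lfloor(n-1)/2\rfloor-3c\ge1$, and apply Lemmas 3 and 4 to $H_{c,m}$. If $n$ is even, add one isolated, independent variable. The number of admissions is
$$(2m+6)2^c-6\ \ge\ (n-6c+4)2^c-6\ \ge\ (n-6c)2^c ,$$
and $p_1'$ is admitted $2^c$ times.

Doubling preserves the number of complex components. It gives $b\le2\cdot6+1$ and $\mathbf{Mb}(T)=\{t_c',t_c''\}$. Finally, direct the doubled path edges away from $T$, and direct every $v'-v''$ as $v'\to v''$. In both the CG and the resulting DAG, the complexes are exactly the copies of $t_k\to z_k\gets t_{k-1}$. The two graphs are Markov equivalent by (F2). ∎

Since the inequalities in Lemma 4 are strict, the slow distributions have positive measure in the model. For each of them, consistent tests and estimates produce the same admissions with probability tending to one as the sample grows.

### 5.1 The MBC-CSP Algorithm

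MBC-CSP begins by searching for the nodes adjacent to $T$. Its candidates are the variables marginally dependent on $T$. For $k=1,2,\dots$, it discards a candidate if some $k$-subset of the other remaining candidates separates it from $T$. Searches of this kind can retain nonadjacent descendants of $T$ (Peña et al., 2007). Repeating that configuration makes the search exponential.

**Theorem 5.** *For every $c\ge1$ there is a CG with $n=2c+1$ nodes, $c$ complex components and $b\le4$ on which MBC-CSP performs at least $c\,2^{c-1}$ tests for every faithful distribution.*

**Proof.** Take the paths $T\to x_1\to\cdots\to x_c$ and $h_1\to\cdots\to h_c$, together with the arrows $h_i\to x_i$. The complex components are the sets $\{x_i\}$. Moralization adds only the edges $x_{i-1}h_i$, where $x_0=T$, so $b\le4$.

Every $h_i$ is marginally independent of $T$, so the candidates are $x_1,\dots,x_c$. Consider a test of $T$ and $x_j$ given a set of other candidates. Its moral graph contains the path $T,h_1,\dots,h_j,x_j$, which avoids the conditioning set. No candidate is ever discarded, so each is tested against all $2^{c-1}$ subsets of the others. ∎

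**Computational Complexity of MbLWF.** An interleaved search needs at most $n-1$ tests per step, and its deletions do not outnumber its admissions. Inter-IAMB tests every variable other than $T$ before each admission. By Theorems 1 and 2, its worst case is therefore
$$\Theta(n^2\,2^c)\ \text{ CI tests, for } c\ge1 \text{ and } n\ge7c+3 .$$
Taking $c=\lfloor(n-3)/6\rfloor$ gives at least $2^{n/6}$ admissions for every $n\ge9$. Thus MbLWF with Inter-IAMB, IAMB-FDR or MBC-CSP needs $2^{\Omega(n)}$ tests on a class where MbLWF with GS needs $O(n^2)$. GS and IAMB never readmit a variable. Fast-IAMB admits several variables at once and is not covered by these results.

**Remark 6.** In the large sample limit, a different selection rule repairs Inter-IAMB. Work in rounds, admit no variable twice in a round, and start a new round only when this leaves no candidate.

Nodes adjacent to $T$ are always dependent on it, so they enter in the first round and stay. Once the children of $T$ are present, its complex-spouses are also always dependent. They are therefore present at the end of the second round, and shrinking leaves exactly $\mathbf{Mb}(T)$. This takes at most $2(n-1)$ admissions. It is the two-pass argument behind GS and behind FBED$^1$ (Borboudakis and Tsamardinos, 2019).

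## 6 A LOWER BOUND FOR EVERY SELECTION RULE

Theorem 1 and Remark 6 rely on tests that detect every dependence, however weak. At a fixed sample size both guarantees fail, even for $c=0$. We use the usual $t$-test for a zero partial correlation. The selection rule may be randomized, may use its history, and may inspect all the data.

**Theorem 7.** *Let $n=8k+2$, $N\ge n+2$ and $0<\alpha<1$. There is a regular Gaussian distribution $P$ on $n$ variables, faithful to an undirected graph with $b\le23$, such that every interleaved search with tests of level $\alpha$ makes at least $2^k$ admissions*

*(a) on every data set of size $N$ whose sample covariance matrix is close enough to the covariance matrix of $P$, and*

*(b) with probability at least $1-n2^n\alpha$ on $N$ independent observations from $P$.*

Part (a) applies at conventional levels such as $\alpha=0.05$. Part (b) applies when the level is corrected for all the tests that the search might perform. Both cover stepwise regression in exact arithmetic. The proof, in Appendix A, leaves the rule no useful choice: at most two variables can be admitted at any time, and they are the two shares of one quantity.

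## 7 DISCUSSION AND CONCLUSION

Bounded Markov blankets do not by themselves make blanket discovery algorithms fast. For greedy interleaved search under faithfulness, the governing parameter is the number of complex components. Each one can double the number of times a variable is admitted, and none can do more. Since the examples are equivalent to DAGs, the lower bound also applies to Bayesian networks, for which Inter-IAMB was designed.

These are worst-case results about specific algorithms and about the interleaving strategy. They do not make blanket discovery itself hard, as GS shows. The constructions for Theorems 2 and 7 use parameters on widely separated scales, so they are consistent with the good performance seen in simulations. It remains open here whether Inter-IAMB is polynomial after a random perturbation of the parameters, and what the smallest $b$ permitting an exponential run is.

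## Appendix A: Proof of Theorem 7

For a centered regular Gaussian distribution, let $\sigma(W)=\mathrm{Var}(T\mid W)$. The *gain* of the test of $x$ given $W$ is
$$\frac{\sigma(W)}{\sigma(W+x)}=\frac1{1-\rho^2},$$
where $\rho$ is the partial correlation of $T$ and $x$ given $W$. For $R\ge2$, call a test *strong* if its gain exceeds $R$, and *weak* if its gain is below $1+1/R$.

An *ideal move* from $W$ deletes a member whose deletion test is weak. If there is no such member, it admits a variable whose admission test is strong. A set is *reachable* if ideal moves lead to it from $\varnothing$. Call the distribution *$(k,R)$-forcing* if the following hold.

**(C1)** At each reachable set, every deletion test is strong or weak. If all are strong, then every admission test is strong or weak.

**(C2)** Every maximal sequence of ideal moves from $\varnothing$ is finite, contains at least $2^k$ admissions, and ends at the same set $F$.

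**(C3)** $\sigma(W)>\sigma(F)$ for every reachable $W\ne F$.

A small change in the covariance matrix preserves the types of the tests in (C1), hence the moves, and also the inequalities in (C3). So being forcing is an open condition.

**Lemma 8.** *For all $k\ge0$ and $R\ge2$ there is a $(k,R)$-forcing distribution whose variables form a Markov chain of blocks $\{T\},L_k,\dots,L_1,L_0$, with $|L_0|=1$ and $|L_i|=8$ for $i\ge1$.*

**Proof.** For $k=0$, take $T$ and one variable with gain above $R$.

For $k\ge1$, take a $(k-1,9R^2)$-forcing distribution from the induction hypothesis, and call it the *inner* model. Denote its target by $r$, its set of other variables by $J$, its variance function by $\tau$, and its final set by $F'$. Note that $F'\neq\varnothing$, since there is a move from $\varnothing$.

**(1)** *Construction.*

Put $\gamma=1/(3R)$ and $\eta=3R\,\tau(F')$. Let $M_1,\dots,M_4,e_1,\dots,e_4$ be standard normal, independent of each other and of the inner model. Let $\zeta_i=\sqrt{1-\gamma}\,M_i+\sqrt\gamma\,e_i$ for $i=1,2,3$, and define
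$$T=\xi_0=\zeta_1,\qquad \xi_1=r+\sqrt\eta\,\zeta_2,\qquad \xi_2=\zeta_3,\qquad \xi_3=r+\sqrt\eta\,e_4 .$$
For $\varepsilon>0$, put $X_i=T+\varepsilon^i\xi_i$ and form four pairs of variables:
$$D_i=\{M_i,\ M_i+\varepsilon X_i\}\quad(i=1,2,3),\qquad D_4=\{M_4,\ M_4+\varepsilon r\}.$$
The new model consists of $T$, the block $L_k=D_1\cup\dots\cup D_4$, and $J$.

These $9+|J|$ variables span the same space as $r$, $J$ and the eight new normals, so the distribution is regular. The block $L_k$ determines $r$, and $(T,L_k)$ is independent of $J$ given $r$. This gives the Markov chain property.

**(2)** *Variances as $\varepsilon\to0$.*

Let $W$ be a candidate set that does not contain all of $D_4$. Its *stage* $j$ is the largest $i\le3$ with $D_i\subseteq W$, or 0 if there is none. If $j\ge1$, then $W$ determines $X_j$. Hence in all cases
$$\sigma(W)=\varepsilon^{2j}\,\mathrm{Var}(\xi_j\mid W).$$
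The span of $W$ has a basis consisting of

- the members of $A=W\cap J$;
- one member of $W$ from each pair $D_i$ that meets $W$, which tends to $M_i$;
- $X_j$ if $j\ge1$, which tends to $\xi_0$;
- $(X_i-X_j)/\varepsilon^i$ for each $1\le i<j$ with $D_i\subseteq W$, which tends to $\xi_i$.

The variables in $J$, the masks $M_1,\dots,M_4$ and $\xi_0,\dots,\xi_3$ are linearly independent, because among them $e_{i+1}$ occurs only in $\xi_i$. So $\mathrm{Var}(\xi_j\mid W)$ tends to a positive limit $w(W)$, the variance of $\xi_j$ given the limiting basis. Put $h_i=\gamma$ if $W$ meets $D_i$, and $h_i=1$ otherwise. Independence gives

| Stage of $W$ | $w(W)$ |
|---|---|
| $0$ | $h_1$ |
| $1$ | $\tau(A)+\eta h_2$ |
| $2$ | $h_3$ |
| $3$, with $D_1\not\subseteq W$ | $\tau(A)+\eta$ |

The gain of a test that changes the stage tends to infinity. Any other gain tends to the ratio of the two values of $w$. Every limiting gain below is strictly above $R$ or strictly below $1+1/R$. There are finitely many tests, so one small $\varepsilon$ gives all of them the type of their limit.

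**(3)** *Inner tests keep their type.*

Consider an inner test covered by (C1), of $x$ given $A$. For $0\le s\le\eta$, consider the ratio
$$\frac{\tau(A)+s}{\tau(A+x)+s}.$$
If the test is weak in the inner model, this ratio is below $1+1/(9R^2)$. If it is strong, then $A+x$ is reachable there. By (C3), $s\le3R\,\tau(A+x)$, so the ratio exceeds $9R^2/(1+3R)>R$.

**(4)** *The ideal moves.*

*Stage 0.* At $\varnothing$, the members of $D_1$ have limiting gain $3R$, and all other variables have limiting gain 1. After one member is admitted, its deletion test is strong. The other member now changes the stage, and all remaining gains tend to 1. The search reaches $D_1$.

*Stage 1.* Let $W=D_1\cup A$, with $A$ reachable in the inner model. The deletion tests for $D_1$ are strong, and the inner tests keep their type by (3). Members of $D_3$ and $D_4$ have limiting gain 1. Members of $D_2$ matter only when $A$ permits no deletion, and their limiting gain is
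$$\frac{\tau(A)+\eta}{\tau(A)+\gamma\eta}.$$
If such an $A$ differs from $F'$, it permits a strong inner admission, by (C2). By (C3), $\tau(A)>9R^2\tau(F')=3R\eta$, so this gain is below $1+1/(3R)$. The ideal moves are therefore exactly the inner moves until $A=F'$.

At $A=F'$, the displayed gain equals $(1+3R)/2>R$, and one member of $D_2$ is admitted. All deletion tests remain strong; for members of $F'$, use (3) with $s=\gamma\eta$. The other member of $D_2$ now changes the stage, while all other admission tests are weak. That member is admitted.

*Stage 2.* The deletion tests for $D_2$ change the stage, and all other deletion gains tend to 1. The set shrinks to $D_2$. Exactly as in Stage 0, the only moves are then to admit the two members of $D_3$, in either order.

*Stage 3.* The deletion tests for $D_3$ change the stage, and those for $D_2$ have limiting gain 1. The set shrinks to $D_3$. At $D_3\cup A$, each member of $D_1$, $D_2$ or $D_4$ has limiting gain 1, and the inner tests keep their type by (3). The inner search runs a second time, and the sequence ends at $F=D_3\cup F'$.

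This proves (C1) and (C2), with at least $2\cdot2^{k-1}$ admissions. For (C3), $\sigma(F)$ has order $\varepsilon^6$, while sets of lower stage have variance of order at least $\varepsilon^4$. A reachable set $W\ne F$ of stage 3 has an inner part $A\ne F'$ that is reachable in the inner model. Hence $w(W)>w(F)$, and (C3) holds for small $\varepsilon$. ∎

**Proof of Theorem 7.** The distribution in Lemma 8 factorizes according to the undirected graph that joins variables in equal or consecutive blocks. This graph has $b\le23$. By openness and (F3), for every $R$ there is a $(k,R)$-forcing distribution $P$ faithful to it.

Suppose that every strong test reports dependence and every weak test reports independence. By (C1), each interleaved search then follows a maximal sequence of ideal moves. By (C2), it makes at least $2^k$ admissions.

(a) With $s\le n-2$ conditioning variables, the $t$-test reports dependence when the sample gain exceeds a number $\theta_s\in(1,\infty)$ that depends only on $N$, $s$ and $\alpha$. Choose $R$ so that $1+1/R<\theta_s<R$ for all $s$. If the sample covariance matrix is close enough to that of $P$, all strong and weak tests are answered according to their type.

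(b) For independent Gaussian observations, the probability of reporting dependence is a function of $N$, $s$, $\alpha$ and $\rho$ only. It tends to $\alpha$ as $\rho\to0$ and to 1 as $|\rho|\to1$. Choose $R$ also so large that each strong or weak test is answered against its type with probability at most $2\alpha$. There are $(n-1)2^{n-2}$ possible tests for the target $T$, and a union bound completes the proof. ∎
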